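# Half the Score: The Exponential Sample Complexity of Minimizing the Hamiltonian Score Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Score Matching (HSM) fits a force field by making velocities unpredictable from locations along Hamiltonian trajectories. Its population objective is minimized by the score. We study this objective on $n$ samples in dimension $d$, with exact dynamics, unlimited fresh velocities and an unrestricted velocity predictor. Under smoothness and moment bounds, for a short horizon $T$ and large $d$, we prove that HSM returns approximately *half* the score whenever $n\le(c/T)^d$. This holds for regular model classes that contain the score and its half and on which the ordinary score matching loss concentrates. For uniformly drawn times, $(C/T)^d$ samples suffice to approximate the score itself. For a one-parameter Gaussian model, we find the exact exponent for uniform times with $T\le1$, and show that no fixed time density gives consistency with $e^{o(d)}$ samples. Finally, on Gaussian mixtures, every procedure needs exponentially many samples to decide which of two fixed linear forces has the smaller discrepancy.

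## 1 Introduction

Hamiltonian dynamics give the score of a distribution a physical meaning: it is the force that keeps particles with Gaussian velocities in equilibrium. Holderrieth, Xu and Jaakkola [1] turned this into a learning principle. Their *Hamiltonian score discrepancy* (HSD) measures how well the velocity of a particle can be predicted from its location. It vanishes exactly at the score, and for short trajectories it approximates a multiple of the explicit score matching loss.

These guarantees concern the population distribution, while training starts from finitely many samples. The authors of [1] propose HSM as a scalable method and hypothesize that its trajectories act as data augmentation. This raises the question of how many samples their guarantees require.

We show that the answer is exponential in the dimension, even for a model with one parameter. With fewer samples, the optimal velocity predictor recognizes where each trajectory started and reconstructs its velocity. The discrepancy then measures kinetic energy, and over short times the force that minimizes kinetic energy is half the score.

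Our contributions are as follows:

1. **Empirical velocity predictors:** On well-separated data and for short times, the HSD reduces to the mean squared velocity, uniformly over Lipschitz forces (Section 3).
2. **Half the score:** For regular distributions and models in high dimension, short-horizon HSM learns half the score from up to $(c/T)^d$ samples. For uniform times, this bound is optimal up to the constant $c$ (Section 4).
3. **An exact threshold:** For standard Gaussian data, oscillator forces and uniform times with $T\le1$, the estimate jumps to the truth at an explicit exponential sample size. No fixed time density avoids an exponential requirement (Section 5).
4. **Other estimators:** In the Gaussian model we compute the bias of predictors with finitely many features. On Gaussian mixtures, we prove an exponential lower bound for every method of comparing HSD values (Section 6).

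## 2 Background

### 2.1 Hamiltonian Score Discrepancy

Let $\gamma=\mathcal N(0,I_d)$. Given a force field $F:\mathbb R^d\to\mathbb R^d$ and a distribution $\nu$, draw $(x,v)\sim\nu\otimes\gamma$ and solve
$$\dot x_t=v_t,\qquad \dot v_t=F(x_t),\qquad (x_0,v_0)=(x,v).$$
The discrepancy of [1] at time $t$ is
$$\mathbb D(F|t,\nu)=\sup_V\mathbb E\big[2V(x_t)\cdot v_t-|V(x_t)|^2\big]=\mathbb E\big|\mathbb E[v_t|x_t]\big|^2,\tag{1}$$
where the velocity predictor $V$ ranges over all square-integrable functions. We also use $\mathbb K(F|t,\nu)=\mathbb E|v_t|^2$, which is twice the mean kinetic energy. Omitting $t$ means averaging over a time distribution $\lambda$ on $(0,\infty)$. We write $\lambda_2=\int t^2\,d\lambda$.

### 2.2 Score Matching

Let $p$ be the data density and $s=\nabla\log p$ its score. Write $\nu[f]=\int f\,d\nu$ and $\|F\|^2=p[|F|^2]$. The implicit score matching loss [2] is
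$$L_{\rm ism}(F;\nu)=\nu\big[\tfrac12|F|^2+\nabla\cdot F\big].$$
Integration by parts gives $2L_{\rm ism}(F;p)=\|F-s\|^2-\|s\|^2$.

Fix $M\ge1$. We call a $C^1$ field $F$ **$M$-regular** if it is $M$-Lipschitz, $|F(0)|\le M\sqrt d$, and $\nabla\cdot F$ is $M\sqrt d$-Lipschitz. It need not be a gradient. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $M$.

**Assumption (A).** The density $p$ is positive and $p[|x|^4]\le M^2d^2$. The model class $\mathcal F$ consists of $M$-regular fields and contains $s$ and $s/2$.

The constant $M$ can be taken independent of $d$ for centered Gaussians with covariance eigenvalues bounded above and below. The same holds for products of a fixed density with finite fourth moment and bounded second and third log-derivatives. Under (A) we have $\|s\|^2\ge d/M$ (Lemma 2), so we measure squared errors per coordinate.

## 3 Empirical Velocity Predictors

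Let $\hat p$ be the empirical distribution of independent samples $x^1,\dots,x^n\sim p$. The **HSM estimator** is
$$\hat F\in\arg\min_{F\in\mathcal F}\mathbb D(F|\hat p).$$
Velocities and times are integrated out exactly, so the estimator receives unlimited augmentation. We assume that minimizers exist and that they and the suprema below are measurable.

**Locations reveal velocities.** Two short trajectories from distant data points can meet only if one of them is unusually fast. This gives a deterministic bound.

**Proposition 1.** *Let $MT^2\le1$ and $\ell\ge d$. Let $\eta$ be the fraction of samples that have another sample within distance $14T\sqrt\ell$. For every $M$-Lipschitz $F$ and $0<t\le T$,*
$$0\le\mathbb K(F|t,\hat p)-\mathbb D(F|t,\hat p)\le27d\eta+108de^{-\ell}.$$

The proof is in Appendix B. To see what this objective selects, we expand it in time.

**Proposition 2.** *Let $F$ be $M$-regular, $G$ be $2M$-regular, and $Mt^2\le1$. For each starting point $x$, up to errors $O(t^3(d+|x|^2))$,*
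$$\mathbb E_v|v_t|^2=d+t^2\big(|F|^2+\nabla\cdot F\big)(x),\tag{2}$$
$$\mathbb E_v\big[2tG(x_t)\cdot v_t-t^2|G(x_t)|^2\big]=t^2\big(2G\cdot F+2\nabla\cdot G-|G|^2\big)(x).\tag{3}$$

The proof, in Appendix C, uses Gaussian integration by parts.

**The factor of two.** Fix any set of distinct data points, in any dimension, and let $\lambda$ be uniform on $[0,T]$. Taking $\ell=1/T$ gives
$$\lim_{T\to0}\frac{\mathbb D(F|\hat p)-d}{\lambda_2}=\hat p\big[|F|^2+\nabla\cdot F\big]=\tfrac12L_{\rm ism}(2F;\hat p),$$
uniformly over $M$-regular $F$. In this limit, **HSM performs score matching on $2F$.**

## 4 Sample Complexity of Hamiltonian Score Matching

The usual sampling error of the model class is measured by
$$\varepsilon_n=\frac1d\,\mathbb E\sup_{F\in\mathcal F}\Big(\big|(\hat p-p)[|F|^2]\big|+\big|(\hat p-p)[\nabla\cdot F]\big|\Big).$$
The minimizer of $L_{\rm ism}(\cdot\,;\hat p)$ has expected squared error at most $4\varepsilon_n$ per coordinate. For $\mathcal F=\{\theta s:0\le\theta\le2\}$, Assumption (A) gives $\varepsilon_n\le C/\sqrt n$. In that model, ordinary score matching needs a number of samples independent of $d$.

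### 4.1 Lower Bound

**Theorem 1.** *Assume (A), and let $\lambda$ be any distribution on $(0,T]$ with $MT^2\le1$. If $n\le(64\sqrt M\,T)^{-d}$, then*
$$\frac1d\,\mathbb E\Big\|\hat F-\frac s2\Big\|^2\le CT+2\varepsilon_n+\frac{135e^{-d}}{\lambda_2}.$$

The proof is in Appendix D. The theorem applies to each distribution satisfying (A). When its right side is small compared with $1/M$, the estimator has relative error close to one half. The field $s/2$ is the score of $\sqrt p$, which describes the same system at twice the temperature.

### 4.2 Matching Upper Bound

**Theorem 2.** *Assume (A), and let $\lambda$ be uniform on $[0,T]$ with $MT^2\le1$. For every $n$,*
$$\frac1d\,\mathbb E\|\hat F-s\|^2\le C\Big(T+\frac{n^{-1/d}}T\Big)+4\varepsilon_n+o(1),$$
*where $o(1)$ tends to zero as $d\to\infty$ at a rate depending only on $M$ and $T$.*

The proof, in Appendix E, shows that a sample $x$ stays recognizable until about time $(2\pi e)^{-1/2}(np(x))^{-1/d}$. No regular force can shorten this period appreciably, so its contribution nearly cancels when a force is compared with the score.

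For a fixed small target error, sufficiently small $T$ and $\varepsilon_n$, and large $d$, the two theorems place the transition from $s/2$ to $s$ at $n^{1/d}\asymp1/T$.

## 5 An Exact Threshold for Harmonic Oscillators

Could longer trajectories, or a better time distribution, remove the bias? We answer this for $p=\gamma$ and the oscillator forces $F_\theta(x)=-\theta x$ with $\theta\in[0,2]$. The true parameter is $1$. Let $\hat\theta$ be the HSM estimate, and put
$$k(\theta)=\frac1d\mathbb K(F_\theta|\gamma)=1-(1-\theta)\int\sin^2(\sqrt\theta\,t)\,d\lambda(t),\qquad k_*=\min_{[0,2]}k.$$

**Theorem 3.** *Fix a density $\lambda$ on $(0,\infty)$. Let $d\to\infty$ with $(\log n)/d\to R\in[0,\infty)$.*

1. **No time density avoids the bias:** *If $R=0$, then $\hat\theta\le4/5+o_P(1)$. If $\lambda$ is also non-increasing, then $\hat\theta\le1/2+o_P(1)$.*
2. **Uniform times have a sharp threshold:** *Let $\lambda$ be uniform on $[0,T]$ with $T\le1$, and set*
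$$R_*=-\log\sin(Tk_*).$$
*If $R<R_*$, then $\hat\theta$ approaches the set of minimizers of $k$ in probability, and this set lies in $[0,1/2]$. If $R>R_*$, then $\hat\theta\to1$ in probability.*
3. **Decreasing densities need more:** *Let $\lambda$ be supported on $[0,T]$ with $T\le1$, and be $C^1$ on that closed interval with $\lambda'<0$. For every finite $R$, there is $c>0$ such that $|\hat\theta-1|\ge c$ with probability tending to one.*

Appendix F proves this by computing the limit of the whole objective. For uniform times, $k_*=1-T^2/12+O(T^4)$, and the minimizers of $k$ tend to $1/2$ as $T\to0$. At $T=0.1$, the threshold is about $10^d$ samples. Below the threshold, additional samples leave the limiting minimizers unchanged.

## 6 Beyond the Optimal Velocity Predictor

### 6.1 Predictors with Finitely Many Features

For oscillator forces, write $x_t=ax+bv$. When $b\neq0$, the optimal empirical predictor is a single softmax layer over the data:
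$$V(y)=\frac1b\Big(ay-\sum_i\operatorname{softmax}_i\Big(-\frac{|y-ax^i|^2}{2b^2}\Big)x^i\Big).$$
Smaller predictors, fitted to finitely many trajectories, produce a proportional part of the bias.

**Proposition 3.** *In the model of Section 5, draw $n$ independent trajectories. At each time, maximize the sample average in (1) over $V=A\psi_t$ with $A\in\mathbb R^{d\times m}$. Assume that the fixed features $\psi_t:\mathbb R^d\to\mathbb R^m$ span the coordinate functions, and that their $n\times m$ design matrix has rank $m$ almost surely. The expected maximum, averaged over $\lambda$, equals*
$$\Big(1-\frac mn\Big)\mathbb D(F_\theta|\gamma)+\frac mn\,\mathbb K(F_\theta|\gamma).$$
*If $\lambda$ is supported on $(0,T]$ with $T\le1$, its minimizers are $\theta=1-\frac m{2n}+O(T)$.*

The proof is in Appendix G.

### 6.2 Arbitrary Estimators of the Discrepancy

Proposition 3 shows that limiting the predictor can reduce the bias in a well-specified model. However, no regularization or debiasing yields a sample-efficient way to compare the values of (1) in general. Let $\mathcal P_\sigma$ consist of the distributions $\nu=\mu*\mathcal N(0,\sigma^2I_d)$ with $\nu[|x|^4]\le2d^2$, and put
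$$\Delta(\nu)=\frac{\mathbb D(F_{1/2}|\nu)-\mathbb D(F_1|\nu)}d.$$

**Theorem 4.** *For every density $\lambda$ on $(0,\infty)$, there are $\sigma,c>0$ with the following property. Consider any randomized rule that guesses the sign of $\Delta(\nu)$ from $n\le e^{cd}$ samples of $\nu$. There is $\nu\in\mathcal P_\sigma$ with $|\Delta(\nu)|\ge c$ on which it errs with probability at least $1/2-o(1)$ as $d\to\infty$.*

The proof is in Appendix H. For comparison, the corresponding difference of score matching losses, divided by $d$, is $\frac12-\frac3{8d}\nu[|x|^2]$. A sample mean estimates it with error $O(n^{-1/2})$ throughout $\mathcal P_\sigma$.

## 7 Related Work

**Score matching.** The HSD, its population consistency and its short-time expansion are due to [1]. Our results complement those statements and do not contradict them. Koehler, Heckett and Risteski [3] relate the inefficiency of ordinary score matching to poor isoperimetry. The obstruction here already occurs for a standard Gaussian. We are not aware of an earlier finite-sample analysis of HSM.

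**Memorization and random coding.** The closest earlier work concerns the collapse of empirical diffusion models onto training points [4] and the related transition for kernel density estimators [5]. Both identify a transition at $\log n\asymp d$. The corresponding jump in estimation error for random codes is also known [6]. Our Lemma 3 adapts the classical random coding and soft covering arguments [7, 8]. What we add is the effect on a force that is learned through the predictor: the factor one half, the bounds uniform over nonlinear forces, and the threshold $R_*$.

**Overfitted critics.** Arora et al. [9] show that Jensen–Shannon and Wasserstein distances fail to generalize from polynomially many samples. Theorem 4 uses the related, standard comparison of a distribution with a large random sample from it. Grathwohl et al. [10] observe overfitting of learned Stein critics and address it by validation. The variance term in Proposition 3 is analogous to the many-instruments bias of two-stage least squares [11] and to the bias of Bellman residual minimization [12].

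## 8 Conclusion

For regular models and short horizons, the population guarantee for HSM carries over to its empirical objective only at exponential sample sizes. Before that point, the objective selects half the score.

Several limitations remain. Theorems 1–3 concern exact optimization over unrestricted predictors, and we do not claim that a particular neural network reaches this optimum. The bounds are compatible with the successful low-dimensional experiments of [1]. Theorem 4 applies to every estimator, but it concerns comparing discrepancies, and we do not claim that its mixtures satisfy (A). It remains open which restricted predictors retain a benefit from long trajectories while avoiding the bias.

## A Auxiliary Lemmas

We write $\hat{\mathbb E}$ for expectation with the sample fixed. A trajectory started from $\hat p$ is specified by a uniform index $i$ and a velocity $v$. Let $(i',v')$ be a conditionally independent copy of $(i,v)$ given $x_t$. Then $v'\sim\gamma$, $x_t'=x_t$, and
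$$\mathbb K(F|t,\hat p)-\mathbb D(F|t,\hat p)=\tfrac12\hat{\mathbb E}|v_t-v_t'|^2.\tag{4}$$

**Lemma 1.** *Let $F$ be $M$-Lipschitz and $0<t\le M^{-1/2}$. If two trajectories satisfy $x_t=x_t'$, then*
$$|t(v-v')+x-x'|\le\tfrac47Mt^2|x-x'|,$$
$$|x-x'|\le\tfrac73t|v-v'|,\qquad |v_t-v_t'|\le\tfrac{11}3|v-v'|.$$
*In particular, $x=x'$ implies $v=v'$.*

*Proof.* The difference $\delta_u=x_u-x_u'$ satisfies $|\ddot\delta_u|\le M|\delta_u|$ and $\delta_t=0$. The error bound for linear interpolation gives
$$\max_{u\le t}|\delta_u|\le|\delta_0|+\tfrac18Mt^2\max_{u\le t}|\delta_u|,$$
so the maximum is at most $\frac87|\delta_0|$. Taylor's formula at the two endpoints now bounds both $|t\dot\delta_0+\delta_0|$ and $|t\dot\delta_t+\delta_0|$ by $\frac47Mt^2|\delta_0|$. Hence $t|\dot\delta_0|\ge\frac37|\delta_0|$ and $t|\dot\delta_t|\le\frac{11}7|\delta_0|$. ∎

**Lemma 2.** *Under (A),*
$$p\le(M/2\pi)^{d/2},\qquad p\{|s|^2>4Md\}\le(\sqrt2/e)^d,\qquad\|s\|^2\ge d/M.$$

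*Proof.* Since $s$ is $M$-Lipschitz,
$$|\log p(x+h)-\log p(x)-s(x)\cdot h|\le M|h|^2/2.\tag{5}$$
Integrating the resulting lower bound on $p(x+h)$ over $h$ proves the first claim. Integrating it over $x$ gives $p[e^{h\cdot s}]\le e^{M|h|^2/2}$. Averaging over $h\sim\mathcal N(0,I_d/2M)$ yields $p[e^{|s|^2/4M}]\le2^{d/2}$, and Markov's inequality proves the second claim. The third follows from $p[x\cdot s]=-d$, $p[|x|^2]\le Md$ and Cauchy–Schwarz. ∎

Bounding the indicator of $\{|h|\le r\}$ by $\exp(\frac d2(1-|h|^2/r^2))$ also gives
$$\int_{|h|\le r}e^{z\cdot h}\,dh\le(2\pi er^2/d)^{d/2}\,e^{|z|^2r^2/2d}.\tag{6}$$

**Lemma 3.** *Let $(X,Y,W)$ be random vectors with $\mathbb E|W|^4\le\omega^2$. Suppose $Y$ has conditional density $q(y|X)$ and marginal density $q(y)$. Put*
$$\iota=\log\frac{q(Y|X)}{q(Y)},\qquad g(X,Y)=\mathbb E[W|X,Y].$$
*Under $\hat{\mathbb E}$, replace $X$ by a uniform choice among $n$ independent copies $X^1,\dots,X^n$, keeping the law of $(Y,W)$ given $X$.*

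*(a) We have $\hat{\mathbb E}|W-\hat{\mathbb E}[W|Y]|^2=\hat{\mathbb E}|W-g|^2+Z$, where $Z\ge0$ and*
$$\mathbb EZ\le2\omega\big(\mathbb E\min(1,ne^{-\iota})\big)^{1/2}.$$

*(b) If $\mathbb E[W|Y]=0$, then for every measurable $A$ and $a>0$,*
$$\mathbb E\hat{\mathbb E}\big[1_A(Y)|\hat{\mathbb E}[W|Y]|^2\big]\le\omega\Big(e^{-a/2}+2\,\mathbb P(Y\in A,\ \iota>\log n-a)^{1/2}\Big)^{2/3}.$$

*Proof.* Write $L_j(y)=q(y|X^j)/q(y)$.

(a) The identity holds with $Z=\hat{\mathbb E}|g-\hat{\mathbb E}[g|Y]|^2$. Let $i$ be the chosen index and $i'$ a conditionally independent copy given $Y$. As in (4), $Z\le2\hat{\mathbb E}[|g|^2 1_{i\ne i'}]$, so $\mathbb EZ\le2\omega\,\mathbb P(i\ne i')^{1/2}$.

Given $i$, $Y$ and the sample, the event $i'\neq i$ has probability at most $\min(1,\sum_{j\ne i}L_j/L_i)$. Each $L_j(Y)$ with $j\ne i$ has mean one given $(i,X^i,Y)$. Jensen's inequality finishes the proof.

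(b) Let $U=1_A(Y)|\hat{\mathbb E}[W|Y]|$. Bayes' formula gives
$$\hat{\mathbb E}U=\int_Aq(y)\Big|\frac1n\sum_jL_j(y)g(X^j,y)\Big|\,dy.$$
For almost every $y$, the summands are independent with mean zero. Split each according to whether $L_j\le ne^{-a}$, and center both parts. The average of the first parts has second moment at most $e^{-a}\mathbb E[L_1|g|^2]$. The average of the second parts has first moment at most $2\mathbb E[L_1|g|1_{L_1>ne^{-a}}]$. Integrating and applying Cauchy–Schwarz gives
$$\mathbb EU\le\sqrt\omega\,\big(e^{-a/2}+2\,\mathbb P(Y\in A,\ \iota>\log n-a)^{1/2}\big).$$
Finally, $\mathbb EU^4\le\omega^2$ by Jensen, and $\mathbb EU^2\le(\mathbb EU)^{2/3}(\mathbb EU^4)^{1/3}$ by Hölder. ∎

## B Proof of Proposition 1

By (4) and Lemma 1,
$$0\le\mathbb K-\mathbb D\le\tfrac{121}{18}\,\hat{\mathbb E}\big[|v-v'|^2 1_{i\ne i'}\big].$$
If $i\ne i'$ and $|x^i-x^{i'}|\le14T\sqrt\ell$, both indices are counted in $\eta$. Each velocity is independent of its own index, so these pairs contribute at most $4d\eta$ to the expectation.

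For the other pairs with $i\ne i'$, Lemma 1 gives $|v-v'|\ge6\sqrt\ell$. They contribute at most
$$8\,\mathbb E\big[|v|^2 1_{|v|^2\ge9\ell}\big]\le8e^{-9\ell/4}\,\mathbb E\big[|v|^2e^{|v|^2/4}\big]=16d\,2^{d/2}e^{-9\ell/4}\le16de^{-\ell}.$$
Adding the two bounds proves the claim. ∎

## C Proof of Proposition 2

Put $\Lambda=\sqrt d+|x|+|v|$, so that $\mathbb E_v\Lambda^2\le C(d+|x|^2)$. For $u\le t$, Grönwall's inequality gives $|x_u-x|\le Cu\Lambda$ and $|F(x_u)|+|G(x_u)|\le C\Lambda$.

The Jacobian $B_u=\partial x_u/\partial v$ solves $\ddot B_u=DF(x_u)B_u$ with $B_0=0$ and $\dot B_0=I$. Picard iteration gives
$$\|B_u-uI\|_{\rm op}\le\frac{\sinh(\sqrt Mu)}{\sqrt M}-u\le\frac{Mu^3}5.\tag{7}$$
By Gaussian integration by parts and the Lipschitz bound on the divergence,
$$\mathbb E_v[v\cdot G(x_u)]=\mathbb E_v\operatorname{tr}\big(DG(x_u)B_u\big)=u\,\nabla\cdot G(x)+O\big(u^2(d+|x|^2)\big).\tag{8}$$
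Also,
$$v_t-v=\int_0^tF(x_u)\,du=tF(x)+O(t^2\Lambda).$$
To obtain (2), expand $|v_t|^2=|v|^2+2\int_0^tv\cdot F(x_u)\,du+|v_t-v|^2$ and apply (8) to $F$. To obtain (3), split $v_t=v+(v_t-v)$. Apply (8) to the term containing $v$, and use $G(x_t)=G(x)+O(t\Lambda)$ in the other terms. ∎

## D Proof of Theorem 1

Take $\ell=d$ in Proposition 1. A union bound, Lemma 2 and (6) give
$$\mathbb E\eta\le n\big(14\sqrt{eM}\,T\big)^d\le(14\sqrt e/64)^d\le e^{-d}.$$
Thus $\mathcal E=27d\eta+108de^{-d}$ has mean at most $135de^{-d}$. Since $\hat F$ minimizes the empirical discrepancy,
$$\mathbb K(\hat F|\hat p)\le\mathbb D(\hat F|\hat p)+\mathcal E\le\mathbb D(s/2|\hat p)+\mathcal E\le\mathbb K(s/2|\hat p)+\mathcal E.$$
Write $Q_F=|F|^2+\nabla\cdot F$. By (2) and $\int t^3d\lambda\le T\lambda_2$,
$$\hat p[Q_{\hat F}-Q_{s/2}]\le CT\,\hat p[d+|x|^2]+\mathcal E/\lambda_2.$$
Replacing $\hat p$ by $p$ on the left costs at most $2d\varepsilon_n$ in expectation. Integration by parts, justified by linear growth and the moment bound, gives
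$$p[Q_F-Q_{s/2}]=\|F\|^2-p[F\cdot s]+\tfrac14\|s\|^2=\|F-s/2\|^2.$$
Taking expectations and dividing by $d$ completes the proof. ∎

## E Proof of Theorem 2

Define
$$\tau(x)=(2\pi e)^{-1/2}(np(x))^{-1/d},\qquad\zeta=d^{-1/4},\qquad\kappa_t=C_1(\zeta+t^2),$$
where $C_1\ge M$ is a sufficiently large constant depending only on $M$. All $o(\cdot)$ terms below are uniform in $p$, $n$ and $t\in(0,T]$.

**Upper bound at the score.** Let $F=s$ and $(x,v)\sim p\otimes\gamma$. The flow preserves energy and volume, so $(x_t,v_t)\sim p\otimes\gamma$.

By Lemma 1 and (7), the map $v\mapsto x_t$ is injective and $|\det B_t|\ge t^de^{-Mt^2d}$. The conditional density of $x_t$ given $x$, at the realized point, is $\gamma(v)/|\det B_t|$. For $(X,Y,W)=(x,x_t,v_t)$ in Lemma 3, we therefore have
$$\iota-\log n\le d\log\frac{\tau(x_t)}t+\frac{d-|v|^2}2+Mt^2d.$$
Let $A=\{\tau\le te^{-\kappa_t}\}$. When $x_t\in A$, the right side is at most $-d^{3/4}+(d-|v|^2)/2$. Apply Lemma 3(b) with $a=\sqrt d$ on $A$, and Jensen's inequality on its complement. This gives
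$$\mathbb E\,\mathbb D(s|t,\hat p)\le d\,p\{\tau>te^{-\kappa_t}\}+o(d).\tag{9}$$

**Recognizable samples.** Put $S_t=\{\tau>te^{\kappa_t}\}$ and $r_t=t\sqrt d\,(1+\zeta)(1+3Mt^2)$. Let $\beta_t$ be the probability over $(i,v)$, with the sample fixed, that
$$x^i\in S_t\quad\text{and}\quad|x^i+tv-x^j|\le r_t\text{ for some }j\ne i.$$
This quantity does not depend on the force. We claim that $\mathbb E\beta_t=o(1)$.

Write $x=x^i$. By Lemma 2 and Chebyshev's inequality, outside an event of probability $o(1)$ we have
$$|v|\le2\sqrt d,\qquad|s(x)|^2\le4Md,\qquad t\,s(x)\cdot v\le d\zeta.$$
Fix such $(x,v)$ with $x\in S_t$. By a union bound, (5) and (6), the probability that a suitable $j$ exists is at most
$$n\int_{|h|\le r_t}p(x+tv+h)\,dh\le\Big(\frac t{\tau(x)}\Big)^de^{2d\zeta+Ct^2d}.$$
This is at most $e^{-d\zeta}$ once $C_1$ is large enough, which proves the claim.

**Lower bound for all forces.** Let $F\in\mathcal F$, and consider the pair in (4). If $|v|,|v'|\le(1+\zeta)\sqrt d$, Lemma 1 gives
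$$|x^i+tv-x^{i'}|\le t|v'|+\tfrac43Mt^3|v-v'|\le r_t.$$
So the event $\{x^i\in S_t,\ i'\ne i\}$ has probability at most $\beta_t+o(1)$. By Lemma 1, Cauchy–Schwarz and symmetry, pairs with a starting point in $S_t$ contribute at most $d\xi_t$ to (4). Here $\xi_t=C(\beta_t+o(1))^{1/2}$ does not depend on $F$, and $\mathbb E\xi_t=o(1)$.

For the remaining pairs, let $\chi=1_{x^i\notin S_t}$, $V=t(F-s)$ and $U=\chi\,(v_t-V(x_t))$. Conditional independence gives $\hat{\mathbb E}[U\cdot U']\ge0$, so
$$\tfrac12\hat{\mathbb E}\big[\chi\chi'|v_t-v_t'|^2\big]=\hat{\mathbb E}[\chi'|U|^2]-\hat{\mathbb E}[U\cdot U']\le\hat{\mathbb E}|U|^2.$$
It follows that
$$\mathbb D(F|t,\hat p)\ge\hat{\mathbb E}\big[(1-\chi)|v_t|^2\big]+\hat{\mathbb E}\big[\chi\,(2V(x_t)\cdot v_t-|V(x_t)|^2)\big]-d\xi_t.$$
Put $H_F=|F|^2+2\nabla\cdot F-|s|^2-2\nabla\cdot s$, so that $p[H_F]=\|F-s\|^2$. Both $|H_F|$ and $|Q_F|$ are at most $C(d+|x|^2)$. Proposition 2 with $G=F-s$ now yields, simultaneously for all $F\in\mathcal F$,
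$$\mathbb D(F|t,\hat p)\ge d\,\hat p(S_t)+t^2\hat p[H_F]-C\hat p\big[(t^21_{S_t}+t^3)(d+|x|^2)\big]-d\xi_t.\tag{10}$$

**Comparison.** Apply (10) to $\hat F$ and average over $t$. Using $\mathbb D(\hat F|\hat p)\le\mathbb D(s|\hat p)$ and (9), we obtain
$$\frac{T^2}3\,\mathbb E\hat p[H_{\hat F}]\le p[\Psi]+CT^3d+o(d),\tag{11}$$
where
$$\Psi(x)=\frac1T\int_0^T\Big(d\,1_{|\log(\tau(x)/t)|\le\kappa_T}+Ct^21_{t<\tau(x)}(d+|x|^2)\Big)dt.$$
The first indicator is supported on an interval of length $2\tau\sinh\kappa_T\le C\tau(\zeta+T^2)$. Hence
$$\Psi(x)\le C(d+|x|^2)\min\Big(1,\frac{\tau(x)}T(\zeta+T^2)\Big).$$
To bound $\tau$, let $f$ be the density proportional to $(1+|x|^2/d)^{-d}$. Its normalizing constant is $(\pi d)^{d/2}\Gamma(d/2)/\Gamma(d)\le C^d$. By Markov's inequality, $f\le e^dp$ outside a set of $p$-measure at most $e^{-d}$. Off that set,
$$\tau(x)\le Cn^{-1/d}(1+|x|^2/d).$$
The fourth moment bound, with Cauchy–Schwarz on the exceptional set, gives
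$$p[\Psi]\le Cd\,n^{-1/d}(\zeta+T^2)/T+Cde^{-d/2}.$$
Insert this in (11) and divide by $dT^2/3$. Replacing $\hat p[H_{\hat F}]$ by $p[H_{\hat F}]$ then costs at most $4\varepsilon_n$. ∎

## F Proof of Theorem 3

**Polar coordinates.** We have $x_t=ax+bv$, where $a=\cos(\sqrt\theta t)$ and $b=\sin(\sqrt\theta t)/\sqrt\theta$, with $b=t$ at $\theta=0$. Write $(a,b)=\rho(\cos\phi,\sin\phi)$, with $\phi$ continuous in $t$ and $\phi_0=0$. Since $a\dot b-b\dot a=a^2+\theta b^2=1$,
$$\rho^2=1+(1-\theta)b^2\ge\tfrac12,\qquad\dot\phi=\rho^{-2}\le2,\qquad\dot\rho=(1-\theta)ab/\rho.$$
With $y=x\cos\phi+v\sin\phi$ and $w=-x\sin\phi+v\cos\phi$, the flow becomes
$$x_t=\rho y,\qquad v_t=\dot\rho\,y+w/\rho.\tag{12}$$
Under $\gamma\otimes\gamma$, the vectors $y$ and $w$ are independent standard Gaussians. Thus
$$J_\infty(\theta):=\frac1d\mathbb D(F_\theta|\gamma)=\int\dot\rho^2\,d\lambda,\qquad k(\theta)=J_\infty(\theta)+\int\dot\phi\,d\lambda,$$
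and $J_\infty$ vanishes only at $\theta=1$. For the empirical distribution, (12) gives
$$\frac{\mathbb K(F_\theta|t,\hat p)-\mathbb D(F_\theta|t,\hat p)}d=m_n(\phi_t)\dot\phi_t,\qquad m_n(\phi)=\frac1d\hat{\mathbb E}\big|w-\hat{\mathbb E}[w|y]\big|^2.$$

**The limiting objective.** Fix $\phi$ with $\sin\phi\ne0$, and apply Lemma 3 to $(x,y,w)$. Here $w$ is a function of $(x,y)$, and
$$\iota=-d\log|\sin\phi|+\tfrac12(|y|^2-|v|^2)=-d\log|\sin\phi|+O_P(\sqrt d).$$
Also, $\hat\sigma^2:=\hat p[|x|^2]/d\to1$ in $L^1$. Use part (a) when $|\sin\phi|<e^{-R}$, and part (b) with $a=\sqrt d$ when $|\sin\phi|>e^{-R}$. For almost every $\phi$, we obtain
$$m_n(\phi)\to m(\phi):=1_{|\sin\phi|>e^{-R}}\quad\text{in }L^1.$$

We have $0\le m_n\le\max(1,\hat\sigma^2)$. For $N>0$, let $\lambda^N=\min(\lambda,N)1_{[0,N]}$. Changing variables from $t$ to $\phi$ gives
$$\sup_\theta\int\lambda\,|m_n-m|(\phi_t)\,\dot\phi_t\,dt\le N\int_0^{2N}|m_n-m|\,d\phi+2\max(1,\hat\sigma^2)\,\|\lambda-\lambda^N\|_{L^1}.$$
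Let $d\to\infty$, using dominated convergence, and then let $N\to\infty$. The left side tends to zero in $L^1$. Moreover, $|\mathbb K(F_\theta|\hat p)/d-k(\theta)|\le2|\hat\sigma^2-1|$. Therefore $\mathbb D(F_\theta|\hat p)/d$ converges uniformly in $\theta$, in probability, to
$$J_R(\theta)=J_\infty(\theta)+\int1_{|\sin\phi_t|\le e^{-R}}\,\dot\phi_t\,d\lambda(t).\tag{13}$$
Since $\phi_t$ is strictly increasing in $t$, dominated convergence shows that $J_R$ is continuous. Hence $\hat\theta$ approaches its set of minimizers in probability.

**Part 1.** Here $J_0=k$, so we maximize $(1-\theta)g(\theta)$, where $g(\theta)=\int\sin^2(\sqrt\theta t)\,d\lambda$. As $g>0$ on $(0,2]$, all maximizers lie in $(0,1)$. The inequality $\sin^22u\le4\sin^2u$ gives, for $4/5<\theta<1$,
$$(1-\theta)g(\theta)\le4(1-\theta)g(\theta/4)<(1-\theta/4)g(\theta/4).$$
So all maximizers are at most $4/5$.

A non-increasing density is a mixture of uniform densities on intervals $[0,S]$. For each of these,
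$$\frac{g(\theta)}\theta=2S^2\,\frac{u-\sin u}{u^3},\qquad u=2S\sqrt\theta.$$
The last fraction has derivative $(3\sin u-u(2+\cos u))/u^4$. This is nonpositive, because $u-3\sin u/(2+\cos u)$ vanishes at zero and has derivative $(1-\cos u)^2/(2+\cos u)^2$. Thus $g(\theta)/\theta$ is non-increasing, and $\theta(1-\theta)\cdot g(\theta)/\theta$ has no maximizer above $1/2$.

**Part 2.** Since $\sqrt\theta\,T\le\sqrt2<\pi/2$, we have $\phi_T<\pi/2$. Put $\phi^*=\arcsin e^{-R}$. Equation (13) becomes
$$J_R=J_\infty+\frac{\min(\phi_T,\phi^*)}T=\min\Big(k,\ J_\infty+\frac{\phi^*}T\Big).$$
The first branch has minimum $k_*\in(0,1)$. The second has minimum $\phi^*/T$, attained only at $\theta=1$. The second minimum is smaller when $R>R_*$ and larger when $R<R_*$. Part 1 locates the minimizers of $k$.

**Part 3.** The inverse of $t\mapsto\phi_t$ on $[0,T]$ is
$$t_\theta(\phi)=\int_0^{\tan\phi}\frac{du}{1+\theta u^2},$$
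so
$$J_R(\theta)=J_\infty(\theta)+\int_0^{\min(\phi^*,\phi_T)}\lambda(t_\theta(\phi))\,d\phi.$$
The upper limit is non-decreasing in $\theta$ and is at least $\min(\phi^*,\arctan T)>0$. For $\theta<1$,
$$t_\theta(\phi)-t_1(\phi)\ge(1-\theta)\int_0^{\tan\phi}\frac{u^2\,du}{(1+u^2)^2}.$$
Since $\lambda'$ is bounded above by a negative constant, the integral term in $J_R$ lies at least $c'(1-\theta)$ below its value at $1$, for some $c'>0$. But $J_\infty(\theta)=O((1-\theta)^2)$. Hence $1$ does not belong to the closed set of minimizers of $J_R$. ∎

## G Proof of Proposition 3

Stack the vectors $y,w$ from (12) into independent standard Gaussian matrices $Y,W\in\mathbb R^{n\times d}$. Let $P$ be the orthogonal projection onto the column space of the design matrix. It depends only on $Y$, has rank $m$, and satisfies $PY=Y$. By least squares, the maximum is $n^{-1}\|\dot\rho Y+PW/\rho\|_{\rm F}^2$. Its mean is
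$$d\dot\rho^2+\frac mn\frac d{\rho^2},$$
which proves the identity.

Uniformly in $\theta$, we have $\dot\rho^2=(1-\theta)^2t^2+O(t^4)$ and $\rho^{-2}=1-(1-\theta)t^2+O(t^4)$. Up to a constant independent of $\theta$, the objective divided by $d\lambda_2$ is therefore
$$\Big(\theta-1+\frac m{2n}\Big)^2+O(T^2).$$
This gives the stated minimizers. ∎

## H Proof of Theorem 4

Put $\beta=1-k(1/2)>0$ and $u_t=\sigma^2\cos^2t+\sin^2t$. By dominated convergence, we can choose $\sigma\in(0,1)$ and then $R>0$ so that
$$\int\frac{\sigma^2}{u_t}\,d\lambda+\lambda\{t:u_t\ge e^{-2R}\}\le\frac\beta2.$$

**Two instances.** The standard Gaussian belongs to $\mathcal P_\sigma$ for $d\ge2$, and $\Delta(\gamma)=J_\infty(1/2)>0$.

For the second instance, let $N=\lceil e^{Rd}\rceil$. Draw $z^1,\dots,z^N$ independently from $\mathcal N(0,(1-\sigma^2)I_d)$, and set
$$\nu=\frac1N\sum_j\mathcal N(z^j,\sigma^2I_d).$$
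The mean of this random measure is $\gamma$. Hence $\nu[|x|^2]/d$ and $\nu[|x|^4]/d^2$ tend to $1$ in $L^1$. In particular, $\nu\in\mathcal P_\sigma$ with probability tending to one, and
$$\mathbb D(F_{1/2}|\nu)\le\mathbb K(F_{1/2}|\nu)=d(1-\beta+o_P(1)).$$

For $F_1$, equation (12) has $\rho=1$ and $\phi=t$, and $\mathbb K(F_1|t,\nu)=d(1+o_P(1))$ uniformly in $t$. Apply Lemma 3(a) to $(z,y,w)$ with $N$ copies. Given $z$, each coordinate pair of $(y,w)$ is Gaussian with covariance determinant $\sigma^2$, and its first entry has variance $u_t$. Thus
$$\hat{\mathbb E}\big|w-\mathbb E[w|z,y]\big|^2=\frac{d\sigma^2}{u_t},\qquad\iota=-\frac d2\log u_t+O_P(\sqrt d).$$
When $u_t<e^{-2R}$, the remainder in Lemma 3(a) has mean $o(d)$, and this mean is $O(d)$ uniformly in $t$. At the other times, use $\mathbb D\ge0$. Integrating gives
$$\mathbb D(F_1|\nu)\ge d(1-\beta/2-o_P(1)).$$
So $\Delta(\nu)\le-\beta/3$ with probability tending to one.

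**Indistinguishability.** Let $c=\min(R/3,\ \beta/3,\ J_\infty(1/2))$ and $n\le e^{cd}$. With probability at least $1-n^2/N=1-o(1)$, the $n$ samples from $\nu$ come from distinct components. Conditionally on this event, and averaging over the centers, their law is exactly $\gamma^{\otimes n}$.

If the rule answers "positive" with probability at most $1/2$ under $\gamma^{\otimes n}$, it fails on $\gamma$. Otherwise it answers "positive" with probability at least $1/2-o(1)$ on average over $\nu$. It then does so with that probability for some $\nu\in\mathcal P_\sigma$ with $\Delta(\nu)\le-c$. ∎
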